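\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\price}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Stochastic Reachability in Recommender Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy a recommender system must give up so that a user can reach all of its content. In the model of Curmei, Dean, and Recht, a user chooses $K$ ratings, the scores of $m$ items respond affinely, and one item is drawn by a soft-max rule with parameter $\beta$. Those authors argued that reachability need not cost any accuracy. We show that it does once ratings are bounded and accuracy is measured after the ratings are given, and we determine the cost. For all $m$, $K$, $\beta$, and $2/m\le\rho\le1/2$, making every item reachable with probability $\rho$ raises the mean squared error, in the worst case, by an amount of order
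\[
\frac1K+\frac{K}{\beta^2}\left((m\rho)^{2/K}-1\right)^2 .
\]
An algorithm that solves one assignment problem attains this rate. For large catalogs we find the exact cost for every distribution of items. It is the squared Wasserstein distance to the models whose item intercepts are a concave function of their slopes, with a density of items limited by the square root of that function's Hessian determinant. It follows that for generic catalogs, an accurate and nearly deterministic recommender lets the user discover only a vanishing fraction of the items. We also obtain a sharp limit on the number of items that a robust recommender can make reachable.
\end{abstract}

\section{Introduction}

A recommender system is trained to predict preferences, but it also decides which content a person can get to. \citet{curmei2021} measure this second role by \emph{stochastic reachability}, the largest probability with which a user can cause a given item to be recommended by choosing a few ratings. Their audits find that accurate models leave many items hard to reach. A designer who sees such an audit will want to know what it costs to fix.

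\citet{curmei2021} give an encouraging answer. Adding one latent dimension to a matrix factorization model makes every item reachable and leaves the current predictions unchanged. This construction needs unbounded ratings, more editable ratings than latent dimensions, and the limit of deterministic selection, none of which holds in their audits. It also changes how the scores respond to ratings. That response has two jobs: it lets a strategic user steer, and it produces the predictions served to everyone who rates sincerely. We therefore measure accuracy after the response, and call the smallest loss that makes every item reachable the \emph{price of reachability}.

Our contribution is to determine this price. In Section~\ref{sec:bounds}, we find its worst-case value up to constant factors, simultaneously in the catalog size, the number of ratings, the level of randomness, and the target probability (Theorem~\ref{thm:rate}). The lower bound covers all affine score updates, including the matrix factorization, neighborhood, SLIM, and EASE updates treated by \citet{curmei2021}, in any latent dimension. The upper bound comes from an efficient correction that can be added to any bounded scoring function. In Section~\ref{sec:geometry}, we characterize the large catalogs in which every item can be reachable. This gives the exact limiting price of each catalog (Theorem~\ref{thm:frontier}) and a sharp trade-off between access and robustness (Theorem~\ref{thm:capacity}).

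\subsection{Related Work}

Reachability was introduced by \citet{dean2020}, who relate it to the convex hull of the item factors under top-1 selection. \citet{curmei2021} extend it to stochastic selection. They suggest building reachability requirements into learning, and they point to a possible conflict between agency and robustness. Later work treats the joint accessibility of sets of items \citep{guo2021} and audits over several rounds \citep{sharma2024}. We know of no earlier bounds on the prediction error that stochastic reachability forces.

A separate literature asks what an embedding can represent when it is under no obligation to predict accurately. It includes work on classes that a soft-max layer cannot output \citep{demeter2020,grivas2022}, on optimal arrangements of many classes \citep{jiang2023}, and on dimension and margin in retrieval \citep{weller2025,bangachev2026}. The closest result to our Theorem~\ref{thm:capacity} is due to \citet{sui2026}. Their covering theorem and grid example for soft-max attention yield the exponent $K/2$ in that theorem, with an unspecified constant that depends on the dimension. To find the price we need bounds that are uniform in the dimension, and a local version with the exact constant.

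Expressing the cost of a constraint as a Wasserstein distance is familiar from fair regression \citep{chzhen2020,legouic2020}. Here the difficulty is to identify the set onto which one projects. Our proofs use market-clearing prices \citep{shapley1971}, random coding with expurgation \citep{gallager1965}, the parametrization of monotone maps by \citet{minty1962}, and a deletion argument of \citet{jiang2021}. The square root of the Hessian determinant is the volume element that \citet{kim2010} associate with optimal transport maps.

\section{The Price of Reachability}\label{sec:setting}

\subsection{Affine Recommender Setting}

We use the setting of \citet{curmei2021}, fixing one user and dropping the user index. The user rates $K\ge1$ action items, which gives an action $a$ in a convex body $\calA\subset\R^K$. When ratings range over an interval, we rescale so that $\calA=[-1,1]^K$. An \emph{affine model} $\phi$ gives each of $m$ target items the score
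\[
\phi_i(a)=b_i^\top a+c_i ,
\]
with \emph{slope} $b_i\in\R^K$ and \emph{intercept} $c_i\in\R$. For a soft-max parameter $\beta>0$, the selection probability and the max reachability of item $i$ are
\[
P_i(a)=\frac{e^{\beta\phi_i(a)}}{\sum_{j=1}^m e^{\beta\phi_j(a)}},\qquad \rho_i^\star=\max_{a\in\calA}P_i(a).
\]
We call a model \emph{$\rho$-reachable} if $\rho_i^\star\ge\rho$ for every $i$. Its \emph{discovery} is the fraction of items with $\rho_i^\star>1/m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|$ for the volume of a set.

\subsection{Accuracy}

Reachability makes no assumption about behavior, but accuracy is defined only relative to data. Suppose that sincere ratings of the action items follow a distribution $\nu$ on $\calA$, jointly with square-integrable ratings $r_1,\dots,r_m$ of the target items. We assume that the covariance of $\nu$ is at least $\sigma^2I$ for some $\sigma>0$. This holds, for instance, if each rating contains independent noise of variance $\sigma^2$.

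Write $\|h\|_\nu^2=\E_{a\sim\nu}\,h(a)^2$, and let $\phi_i^0(a)=(b_i^0)^\top a+c_i^0$ be the least squares affine predictor of $r_i$. For every affine model,
\[
\E\,(r_i-\phi_i(a))^2=\E\,(r_i-\phi_i^0(a))^2+\|\phi_i-\phi_i^0\|_\nu^2 .
\]

\begin{definition}[Price of reachability]
The price is the least excess mean squared error of a $\rho$-reachable model:
\[
\price=\inf\Big\{\frac1m\sum_{i=1}^m\|\phi_i-\phi_i^0\|_\nu^2 \;:\; \phi\text{ is affine and $\rho$-reachable}\Big\}.
\]
\end{definition}

\subsection{Connection to Gaussian Energy}

The \emph{Gaussian matrix} of points $x_1,\dots,x_N\in\R^K$ has entries $G_{ij}=e^{-\pi\|x_i-x_j\|^2}$. A small norm $\|G\|$ means that the points are spread out. To make this precise, let $\gamma(x)=2^{K/2}e^{-2\pi\|x\|^2}$ be the normal density with covariance $I/(4\pi)$. Since $\int\gamma(x-x_i)\gamma(x-x_j)\,dx=G_{ij}$, the probability density $f=\frac1N\sum_i\gamma(\cdot-x_i)$ satisfies
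\begin{equation}\label{eq:smooth}
\int f^2=\frac{\one^\top G\one}{N^2}\le\frac{\|G\|}{N}.
\end{equation}
The next lemma shows that reachability forces the midpoints between slopes and optimal actions to be spread out, in every system of coordinates.

\begin{lemma}\label{lem:gauss}
Consider a set of items with actions $a_i$ such that $P_i(a_i)\ge\rho$. For every symmetric positive definite $T$, the Gaussian matrix of the points
\[
x_i=\sqrt{\frac{\beta}{2\pi}}\cdot\frac{Tb_i+T^{-1}a_i}{2}
\]
satisfies $\|G\|\le1/\rho$.
\end{lemma}

\begin{proof}
Let $R_{ij}=e^{\beta(\phi_j(a_i)-\phi_i(a_i))}$, so that $\sum_jR_{ij}\le1/P_i(a_i)\le1/\rho$. The intercepts cancel in the product $R_{ij}R_{ji}$. Applying $u^\top v\le\|u+v\|^2/4$ to $u=T(b_i-b_j)$ and $v=T^{-1}(a_i-a_j)$ gives
\[
R_{ij}R_{ji}=e^{-\beta(b_i-b_j)^\top(a_i-a_j)}\ge e^{-2\pi\|x_i-x_j\|^2}=G_{ij}^2 .
\]
Hence for any vector $w$,
\[
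|w^\top Gw|\le\sum_{i,j}|w_iw_j|\sqrt{R_{ij}R_{ji}}\le\frac12\sum_{i,j}\left(w_i^2R_{ij}+w_j^2R_{ji}\right)\le\frac{\|w\|^2}{\rho}.\qedhere
\]
\end{proof}

\section{Bounding the Price}\label{sec:bounds}

Throughout this section, $\calA=[-1,1]^K$ and $2/m\le\rho\le1/2$. A bar denotes an average over the $m$ items. The bounds involve three quantities:
\[
\Lambda=\frac K\beta\left((m\rho)^{2/K}-1\right),\qquad
M=\max_{i}\max_{a\in\calA}|\phi_i^0(a)|,\qquad
\Gamma^2=\frac1m\sum_{i=1}^m\Big(\min_{a\in\calA}\big(\bar\phi^0(a)-\phi_i^0(a)\big)\Big)_+^2 .
\]
We have $M\le1$ when predictions stay within the rating scale. The quantity $\Gamma$ measures popularity bias, since it records how far items remain below average whatever the user does.

\subsection{Unavoidable Loss}

\begin{proposition}\label{prop:lower}
Every $\rho$-reachable affine model satisfies $\frac1m\sum_i\|b_i\|_1\ge\Lambda/20$. Moreover,
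\[
\sqrt\price\ge\frac{\sigma}{\sqrt K}\max\Big\{\frac{\Lambda}{20}-M,\ \frac{\Gamma}{\sqrt5}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $a_i$ attain $\rho_i^\star$. Jensen's inequality, applied to the denominator of $P_i$, gives
\begin{equation}\label{eq:jensen}
0<\log(m\rho)\le\beta\left(\phi_i(a_i)-\bar\phi(a_i)\right).
\end{equation}
Put $S=\frac1m\sum_i\|b_i\|_1$, $u=\beta S/K$, and $y=(m\rho)^{2/K}$. The first claim is that $u\ge(y-1)/20$. Averaging \eqref{eq:jensen} over $i$ gives
\[
\log(m\rho)\le\frac\beta m\sum_i(b_i-\bar b)^\top a_i\le2\beta S .
\]
So $S>0$ and $4u\ge\log y\ge(y-1)/y$. This proves the claim when $y\le5$.

For $y>5$, apply Lemma~\ref{lem:gauss} with $T=\sqrt{K/S}\,I$. As $\|a_i\|_1\le K$, the resulting points have $\frac1m\sum_i\|x_i\|_1\le K\sqrt{u/(2\pi)}$. If $X$ has the density $f$ in \eqref{eq:smooth}, then $\E\|X\|_1\le Kr$, where $r=\sqrt{u/(2\pi)}+1/(\pi\sqrt2)$. By the inequalities of Jensen and Cauchy--Schwarz,
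\[
e^{-K}\le\Big(\E\, e^{-\|X\|_1/(2r)}\Big)^2\le\int f^2\cdot\int e^{-\|x\|_1/r}dx\le\frac{(2r)^K}{m\rho}.
\]
Thus
\[
y\le4e^2r^2\le8e^2\Big(\frac{u}{2\pi}+\frac1{2\pi^2}\Big)\le10u+3,
\]
and $u\ge(y-3)/10\ge(y-1)/20$. The first bound on the price now follows by averaging
\[
\|\phi_i-\phi_i^0\|_\nu\ge\sigma\|b_i-b_i^0\|\ge\frac{\sigma}{\sqrt K}\left(\|b_i\|_1-M\right),
\]
where we used $\|b_i^0\|_1\le M$.

For the second bound, let $a_\nu$ be the mean of $\nu$. An affine function $h$ with slope $b$ has $\|h\|_\nu^2\ge h(a_\nu)^2+\sigma^2\|b\|^2$. Since $\sigma\le1$, every $a\in\calA$ satisfies
\[
|h(a)|\le|h(a_\nu)|+2\sqrt K\,\|b\|\le\frac{\sqrt{5K}}{\sigma}\|h\|_\nu .
\]
Apply this to $h_i=(\phi_i-\phi_i^0)-(\bar\phi-\bar\phi^0)$. By \eqref{eq:jensen}, $h_i(a_i)\ge\bar\phi^0(a_i)-\phi_i^0(a_i)$. Therefore
\[
\frac{\sigma^2\Gamma^2}{5K}\le\frac1m\sum_i\|h_i\|_\nu^2\le\frac1m\sum_i\|\phi_i-\phi_i^0\|_\nu^2 .\qedhere
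\]
\end{proof}

\subsection{Repair by Assignment}

We now give each item an action of its own and add two terms to its score. The first brings the item to the top at that action. It acts along a direction in which sincere ratings are small and strategic ratings can be large. The second opens enough of a gap to overcome the randomness of selection.

\begin{proposition}\label{prop:upper}
Let $\phi_1^0,\dots,\phi_m^0:\calA\to[-M,M]$ be any functions, affine or not. There are affine functions $\delta_i$ and actions $a_i\in\calA$ such that the scores $\phi_i^0+\delta_i$ give $P_i(a_i)\ge\rho$ for every $i$, and
\[
\Big(\frac1m\sum_i\|\delta_i\|_\nu^2\Big)^{1/2}\le\frac{2M+C\Lambda}{\sqrt K}
\]
for an absolute constant $C$. They can be found in expected polynomial time from the first two moments of $\nu$ and $m^2$ score evaluations.
\end{proposition}

\begin{proof}
A uniformly random sign vector $s\in\{\pm1\}^K$ has $\E_s\E_{a\sim\nu}(s^\top a)^2\le K$. Fixing its signs greedily, one at a time, gives a particular $s$ with $\E_{a\sim\nu}(s^\top a)^2\le K$. After reflecting coordinates we may assume $s=\one$. Then $\ell(a)=\one^\top a/K$ satisfies $\|\ell\|_\nu\le1/\sqrt K$, while $\ell\ge1/2$ on $[1/2,1]^K$.

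\emph{Choosing the actions.} Let $X,X'$ be independent and uniform on $[1/2,1]^K$, and set
\[
\eta=\frac{48}{\beta}\left((24m\rho)^{2/K}-1\right),\qquad h_x(a)=x^\top a-\tfrac12\|x\|^2+\tfrac12\E\|X\|^2 .
\]
For fixed $a\in\calA$, the variable $h_X(a)$ has mean $\frac34\one^\top a$. It is a sum of $K$ independent terms, each a $2$-Lipschitz function of a variable with variance $1/48$. Hence $\E\|h_X\|_\nu^2\le\frac9{16}K+\frac1{12}K\le K$.

Each $|X_k-X_k'|$ has density at most $4$, so it stochastically dominates a uniform variable on $[0,1/4]$. Using $e^{-t}\le(1+2t/3)^{-3/2}$ for $t\ge0$, we get
\[
\E\, e^{-\beta\eta\|X-X'\|^2/2}\le\left(\int_0^1\Big(1+\frac{\beta\eta v^2}{48}\Big)^{-3/2}dv\right)^K=\Big(1+\frac{\beta\eta}{48}\Big)^{-K/2}=\frac1{24m\rho}.
\]
Draw $2m$ independent copies $X_1,\dots,X_{2m}$ of $X$. By Markov's inequality, with probability at least $1/3$ we have both
\[
\sum_i\|h_{X_i}\|_\nu^2\le6mK\qquad\text{and}\qquad\sum_i\sum_{j\ne i}e^{-\beta\eta\|X_i-X_j\|^2/2}\le\frac{m}{2\rho}.
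\]
Repeat until this happens, and keep the $m$ points whose inner sums are smallest. Calling them $a_1,\dots,a_m$, we have
\begin{equation}\label{eq:code}
\frac1m\sum_i\|h_{a_i}\|_\nu^2\le6K,\qquad \sum_{j\ne i}e^{-\beta\eta\|a_i-a_j\|^2/2}\le\frac1{2\rho}\quad\text{for every }i.
\end{equation}

\emph{Matching actions to items.} Give the pair of action $i$ and item $j$ the weight $v_{ij}=\phi_j^0(a_i)/\ell(a_i)\in[-2M,2M]$. Relabel the actions so that the identity is a perfect matching of maximum weight. Linear programming duality for the assignment problem gives numbers $p_j$ with
\[
v_{ij}-p_j\le v_{ii}-p_i\quad\text{for all }i,j.
\]
In particular $p_i-p_j\le4M$, so after a common shift $|p_j|\le2M$. Define
\[
\delta_j=-p_j\ell+\eta h_{a_j},\qquad\phi_j=\phi_j^0+\delta_j .
\]
Then
\[
\phi_j(a_i)-\phi_i(a_i)=\ell(a_i)\big[(v_{ij}-p_j)-(v_{ii}-p_i)\big]-\frac\eta2\|a_i-a_j\|^2\le-\frac\eta2\|a_i-a_j\|^2 .
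\]
By \eqref{eq:code}, $1/P_i(a_i)\le1+1/(2\rho)\le1/\rho$, and the root mean square of $\|\delta_j\|_\nu$ is at most $2M/\sqrt K+\eta\sqrt{6K}$.

It remains to compare $\eta$ with $\Lambda$. Let $y=(m\rho)^{2/K}\ge2^{2/K}$. The ratio $(24^t-1)/(2^t-1)$ increases with $t$ and is below $192$ at $t=2$. So
\[
(24m\rho)^{2/K}-1=24^{2/K}(y-1)+(24^{2/K}-1)\le768\,(y-1),
\]
and $\eta\sqrt{6K}\le C\Lambda/\sqrt K$.
\end{proof}

\subsection{The Optimal Rate}

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that for all $m$, $K$, $\beta$, $\nu$, and $2/m\le\rho\le1/2$,
\[
c\,\sigma^2\,\frac{(1+\Lambda)^2}{K}\ \le\ \sup_{\phi^0:\,M\le1}\price\ \le\ C\,\frac{(1+\Lambda)^2}{K}.
\]
If $\Lambda\ge40$, then both bounds hold for every $\phi^0$ with $M\le1$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. If $\Lambda\ge40$ and $M\le1$, then $\Lambda/20-M\ge\Lambda/40$, and Proposition~\ref{prop:lower} gives the lower bound. If $\Lambda<40$, let $\lfloor m/2\rfloor$ items always be rated $-1$ and the others always be rated $1$. Then $\Gamma^2\ge1/3$, so $\price\ge\sigma^2/(15K)$, while $1+\Lambda<41$.
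\end{proof}

The rate changes character at $K\approx\log(m\rho)$. With fewer action items, the price grows like $K(m\rho)^{4/K}/\beta^2$, a power of the catalog size. With more, it has order $(1+\log^2(m\rho)/\beta^2)/K$. The latent dimension plays no role, and the term $1/K$ remains even as selection becomes deterministic.

This is consistent with Proposition~3 of \citet{curmei2021}. Their extra dimension preserves the scores before the user acts, but it changes the slopes. Proposition~\ref{prop:lower} shows how large the slopes must become under any construction.

\section{Geometry of the Frontier}\label{sec:geometry}

We now seek the price of an individual catalog, with no loss in constants. In this section the dimension $K$, the convex body $\calA$, and the distribution $\nu$ are fixed, while $m$ and $\beta$ grow.

\subsection{A Packing Constant}

\begin{definition}[Packing constant]
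Let $N(t,L)$ be the largest number of points in $[0,L]^K$, with repetition allowed, whose Gaussian matrix has norm at most $t$. Set
\[
\omega(t)=\inf_{L>0}\frac{N(t,L)}{L^K},\qquad\theta(\rho)=\rho\,\omega(1/\rho)\ \text{ for }0<\rho<1,\qquad\theta(0)=1 .
\]
\end{definition}

The number $N(t,L)$ is finite because $N$ points in the cube have $\|G\|\ge Ne^{-\pi KL^2}$.

\begin{lemma}\label{lem:packing}
\begin{enumerate}
\item[(a)] For each $t>1$, $N(t,L)/L^K\to\omega(t)$ as $L\to\infty$.
\item[(b)] As $L\to\infty$, $N(t,L)\le(1+o(1))\,tL^K$ uniformly in $t>0$.
\item[(c)] For all $N$ and $L$, there are $N$ points in $[0,L]^K$ whose Gaussian matrix has all row sums at most $1+(N-1)/L^K$.
\item[(d)] The function $\theta$ is continuous on $[0,1)$, and $1-\rho\le\theta(\rho)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Passing to a principal submatrix does not increase the norm. Hence $N(t,L')\le\lceil L'/L\rceil^KN(t,L)$. Let $L'\to\infty$ and take the infimum over $L$.

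(b) The density $f$ in \eqref{eq:smooth} has mass $1-o(1)$ on $[-\sqrt L,L+\sqrt L]^K$. Cauchy--Schwarz gives $1-o(1)\le(L+2\sqrt L)^K\,t/N$.

(c) Choose the points to minimize $\sum_{i\ne j}G_{ij}$. Moving $x_i$ to a uniformly random position cannot decrease $\sum_{j\ne i}G_{ij}$, and afterwards this sum has mean at most $(N-1)/L^K$.

(d) The norm of $G$ is at most its largest row sum. So (b) and (c) give $t-1\le\omega(t)\le t$, which proves the bounds on $\theta$ and its continuity at $0$. It remains to show that the nondecreasing function $\omega$ is continuous at each $t>1$. For fixed $L$, compactness gives $N(t',L)=N(t,L)$ for all $t'$ slightly above $t$. Hence $\omega$ is right continuous.

For left continuity we adapt the deletion argument of \citet{jiang2021}. Take $N(t,kR)$ points with $\|G\|\le t$, split $[0,kR]^K$ into $k^K$ cubes of side $R$, and delete one point from each occupied cube. Let $G'$ be the matrix of the remaining points, if there are any. Let $w\ge0$ be its unit Perron vector, extended by zeros. Each remaining point is within $R\sqrt K$ of a deleted one, so
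\[
t^2\ge\|Gw\|^2\ge\|G'\|^2+\sum_{i\text{ deleted}}\sum_jG_{ij}^2w_j^2\ge\|G'\|^2+e^{-2\pi KR^2}.
\]
Letting $k\to\infty$ gives $\omega(t_R)\ge\omega(t)-R^{-K}$ for large $R$, where $t_R=(t^2-e^{-2\pi KR^2})^{1/2}<t$. Now let $R\to\infty$.
\end{proof}

Audits are mostly concerned with small probabilities, for which $\theta(\rho)$ is close to $1$ in every dimension.

\subsection{The Shape of a Reachable Catalog}

The \emph{item distribution} of an affine model is the empirical distribution of the pairs $(b_i,c_i)\in\R^{K+1}$. We consider sequences of problems indexed by $n$, usually omitting the index, in which
\begin{equation}\label{eq:regime}
m,\beta\to\infty,\qquad m\rho\ge1,\qquad\rho\to\rho_\infty\in[0,1),\qquad\frac{m\rho}{\theta(\rho)}\Big(\frac{2\pi}{\beta}\Big)^{K/2}\to\lambda\in[0,\infty).
\end{equation}
We call $\lambda$ the \emph{load}. The case $\lambda=0$ includes the deterministic limit, in which $\beta$ grows much faster than $m$.

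Let $\calV$ be the set of convex functions $V:\R^K\to\R$ whose subgradients all lie in $\calA$. Equivalently, $V$ is convex and $V(b')-V(b)\le\max_{a\in\calA}a^\top(b'-b)$ for all $b,b'$. These functions share a Lipschitz constant, and $\calV$ is closed under pointwise limits. We use Alexandrov's theorem in the following form \citep[Theorem~14.25]{villani2009}. At almost every $b_0$, a convex function $V$ has a second order Taylor expansion with a symmetric matrix $\nabla^2V(b_0)\succeq0$, and all $a\in\partial V(b)$ satisfy
\begin{equation}\label{eq:alex}
a=\nabla V(b_0)+\nabla^2V(b_0)(b-b_0)+o(\|b-b_0\|).
\end{equation}

\begin{definition}[Admissible distributions]
Let $\calF_0$ consist of the laws of $(b,-V(b))$, where $V\in\calV$ and $b$ is any random vector. For $\lambda>0$, let $\calF_\lambda$ consist of those for which $b$ has a density $g$ with
\[
\lambda\,g\le\sqrt{\det\nabla^2V}\quad\text{almost everywhere.}
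\]
\end{definition}

We will show that $\calF_\lambda$ describes the $\rho$-reachable models at load $\lambda$. The function $V$ arises as a limit of
\[
V_n(b)=\max_{a\in\calA}\Big\{a^\top b-\frac1\beta\log\Big(\frac1m\sum_je^{\beta\phi_j(a)}\Big)\Big\},
\]
which belongs to $\calV$. Directly from this definition, if $a_i$ attains $\rho_i^\star$, then
\begin{equation}\label{eq:legendre}
m\rho_i^\star=e^{\beta(c_i+V_n(b_i))}\qquad\text{and}\qquad a_i\in\partial V_n(b_i).
\end{equation}

\begin{lemma}\label{lem:graph}
Consider affine models with $\beta\to\infty$ whose slope distributions are tight.
\begin{enumerate}
\item[(a)] For each $\delta>0$, all but $o(m)$ of the items with $\rho_i^\star\ge1/m$ satisfy $0\le c_i+V_n(b_i)\le\delta$.
\item[(b)] Suppose the item distributions converge weakly to $\mu$, and a fraction at least $D>0$ of the items have $\rho_i^\star\ge1/m$. Then a subsequence of $V_n$ converges locally uniformly to some $V\in\calV$ with $\mu\{c=-V(b)\}\ge D$.
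\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound is immediate from \eqref{eq:legendre}. An item that violates the upper bound has $\rho_i^\star\ge e^{\beta\delta}/m$. Fix $R$. By Lemma~\ref{lem:gauss} with $T=I$ and Lemma~\ref{lem:packing}(b), the number of such items with $\|b_i\|\le R$ is $O(me^{-\beta\delta}\beta^{K/2})=o(m)$. By tightness, the fraction of items with $\|b_i\|>R$ is arbitrarily small when $R$ is large.

(b) By (a) and tightness, for all large $n$ some item in a fixed bounded set has $|c_i+V_n(b_i)|\le1$. So $V_n(0)$ is bounded, and the Arzel\`a--Ascoli theorem gives the subsequence. Along it, each closed set $\{|c+V(b)|\le2\delta\}$ contains a fraction at least $D-o(1)$ of the items, and so has $\mu$-measure at least $D$. Let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:necessary}
Under \eqref{eq:regime}, if the item distributions of $\rho$-reachable affine models converge weakly to $\mu$, then $\mu\in\calF_\lambda$.
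\end{proposition}

\begin{proof}
Lemma~\ref{lem:graph}(b) with $D=1$ gives $V\in\calV$ such that $\mu\{c=-V(b)\}=1$. This settles the case $\lambda=0$, so let $\lambda>0$. Along a further subsequence, the empirical distribution of $(a_i,b_i)$ converges to the law of a random pair $(a,b)$. Each point in its support is a limit of pairs $(a_i,b_i)$. Hence \eqref{eq:legendre} gives $a\in\partial V(b)$ almost surely.

Fix a positive definite $T$ and an open cube $Z$. By Lemma~\ref{lem:gauss}, at most $N(1/\rho,L)$ items have $\frac12(Tb_i+T^{-1}a_i)\in Z$, where $L^K=(\beta/2\pi)^{K/2}|Z|$. We have
\[
N(1/\rho,L)\le(1+o(1))\,\frac{\theta(\rho)L^K}{\rho}=(1+o(1))\,\frac{m|Z|}{\lambda},
\]
by Lemma~\ref{lem:packing}(a,d) if $\rho_\infty>0$ and by Lemma~\ref{lem:packing}(b,d) if $\rho_\infty=0$. Passing to the limit, and then covering by cubes, we obtain
\begin{equation}\label{eq:spread}
\lambda\,\mathbb P\left(\tfrac12(Tb+T^{-1}a)\in Z\right)\le|Z|\quad\text{for every Borel set $Z$ and every $T$.}
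\end{equation}

We next localize this bound. Let $z$ stand for either $a+b$ or $b$. Suppose that $z$ has a density $h$ with Lebesgue point $z_0$, and that on the graph of $\partial V$,
\[
a=a_0+A(z-z_0)+o(\|z-z_0\|),\qquad b=b_0+B(z-z_0)+o(\|z-z_0\|),
\]
where $A,B\succeq0$ commute. If $\|z-z_0\|\le r$, then $\frac12(Tb+T^{-1}a)$ lies within $o(r)$ of a fixed translate of the image of the ball of radius $r$ under $\frac12(TB+T^{-1}A)$. Letting $r\to0$ in \eqref{eq:spread} gives $\lambda h(z_0)\le|\det\frac12(TB+T^{-1}A)|$. Take the infimum over $T$ that are diagonal in a common eigenbasis of $A$ and $B$. This yields
\begin{equation}\label{eq:local}
\lambda\,h(z_0)\le\sqrt{\det A\,\det B}.
\end{equation}

We apply \eqref{eq:local} twice. First take $z=a+b$, which has a density $h$ by \eqref{eq:spread} with $T=I$. On the graph of $\partial V$ we have $b=J(z)$, where $J$ is the gradient of the convex conjugate of $V+\frac12\|\cdot\|^2$. The map $J$ is $1$-Lipschitz, and almost everywhere it has a symmetric derivative with $0\preceq\nabla J\preceq I$. With $B=\nabla J$ and $A=I-\nabla J$, \eqref{eq:local} shows that $h=0$ almost everywhere on $\{\det\nabla J=0\}$. For any Borel null set $Z$, the area formula gives $\int_{J^{-1}(Z)}\det\nabla J=0$. Therefore $\mathbb P(b\in Z)=\int_{J^{-1}(Z)}h=0$, and $b$ has a density $g$.

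Now take $z=b$. By \eqref{eq:alex}, at almost every point we may use $B=I$ and $A=\nabla^2V$. Then \eqref{eq:local} reads $\lambda g\le\sqrt{\det\nabla^2V}$.
\end{proof}

For the converse, identify $(b,c)$ with the function $a\mapsto b^\top a+c$. Since $\sigma>0$, this makes $\|\cdot\|_\nu$ a norm on $\R^{K+1}$. Let $W$ denote the $2$-Wasserstein distance for this norm.

\begin{proposition}\label{prop:sufficient}
Assume \eqref{eq:regime}. Let $\mu\in\calF_{\lambda'}$ have compact support, where $\lambda'>\lambda$, and let $\zeta>0$. For all large $n$ there is a $\rho$-reachable affine model with $m$ items whose item distribution $\mu_n$ satisfies $W(\mu_n,\mu)\le\zeta$. Its slopes lie within $\zeta$ of the support of the slope marginal of $\mu$.
\end{proposition}

\begin{proof}
Let $V$ and $g$ describe $\mu$. Fix $\lambda''\in(\lambda,\lambda')$ and a small $\eps>0$ with $\lambda<(1-\eps)^{K+2}\lambda''$.

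\emph{Making $V$ piecewise quadratic.} Almost every $b_0$ with $g(b_0)>0$ is a Lebesgue point of $g$ at which $V$ has a Taylor expansion and $\lambda'g(b_0)\le\sqrt{\det\nabla^2V(b_0)}$. At such a point, choose $\tau>0$ so small that $H=\nabla^2V(b_0)-2\tau I$ is positive definite and $\lambda''g(b_0)<\sqrt{\det H}$. On the closed ball $U$ of radius $r$ about $b_0$, set
\[
\widehat V(b)=V(b_0)+\nabla V(b_0)^\top(b-b_0)+\tfrac12(b-b_0)^\top H(b-b_0)+\tau(1-\eps)r^2 .
\]
Then $\widehat V-V=\tau\big((1-\eps)r^2-\|b-b_0\|^2\big)+o(r^2)$ uniformly on $U$. So for all sufficiently small $r\le\eps$:
\begin{itemize}
\item $\widehat V<V$ on the boundary of $U$, and $\widehat V>V$ on the concentric ball of radius $(1-\eps)r$;
\item $|\widehat V-V|\le\eps$ on $U$, and $\lambda''\int_Ug\le\sqrt{\det H}\,|U|$.
\end{itemize}
By the Vitali covering theorem, finitely many disjoint balls of this kind carry $g$-mass at least $1-\eps$. Let $\widetilde V$ equal $\max(V,\widehat V)$ on each of them and $V$ elsewhere. This function is locally convex, hence convex. It differs from $V$ by a bounded amount, so it has the same asymptotic slope along every ray. Its subgradients therefore lie in $\calA$.

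Inside each open inner ball, choose finitely many disjoint closed \emph{cells}, each the image of a cube under $H^{-1/2}$, with total volume at least $(1-\eps)^{K+1}|U|$. Spread the $g$-mass of each ball uniformly over its cells, and normalize the total mass to $1$. The mass $\alpha_Z$ of a cell $Z$ is at most $(1-\eps)^{-K-2}\sqrt{\det H}\,|Z|/\lambda''$, so
\begin{equation}\label{eq:slack}
\lambda\,\alpha_Z<\sqrt{\det H}\,|Z| .
\end{equation}
The cells do not depend on $n$.

\emph{Filling a cell.} Divide the items so that cell $Z$ receives $m_Z=(\alpha_Z+o(1))m$ of them. The map $b\mapsto x=\sqrt{\beta/2\pi}\,H^{1/2}b$ takes $Z$ to a cube of volume $L^K=(\beta/2\pi)^{K/2}\sqrt{\det H}\,|Z|$. By \eqref{eq:regime} and \eqref{eq:slack}, $\rho\,m_Z/L^K$ tends to a limit strictly below $\theta(\rho_\infty)$. We claim that for some $\delta>0$ and all large $n$, this cube contains $m_Z$ points with weights $w_i$ such that, entrywise,
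\begin{equation}\label{eq:weights}
\rho\,Gw\le(1-\delta)w,\qquad1\le w_i\le\beta^K .
\end{equation}
If $\rho_\infty=0$, take the points of Lemma~\ref{lem:packing}(c) and $w=\one$. If $\rho_\infty>0$, continuity of $\omega$ gives a $\delta>0$ such that, for large $n$,
\[
m_Z\le\omega\big((1-2\delta)/\rho\big)L^K\le N\big((1-2\delta)/\rho,\,L\big).
\]
Choose points with $\|G\|\le(1-2\delta)/\rho$, and put $t=(1-\delta)/\rho$ and $w=\sum_{k\ge0}(G/t)^k\one$. Then $Gw=t(w-\one)\le tw$ and $1\le w_i\le\sqrt m/\delta$. In this case $m=O(\beta^{K/2})$, so \eqref{eq:weights} follows. As there are finitely many cells, one $\delta$ serves for all of them.

\emph{Checking reachability.} Map the points back to slopes $b_i$ in the cells, and define
\[
c_i=-\widetilde V(b_i)+\beta^{-1}\log w_i,\qquad a_i=\nabla\widetilde V(b_i)\in\calA .
\]
With $\Delta_{ij}=\widetilde V(b_j)-\widetilde V(b_i)-a_i^\top(b_j-b_i)$, we have
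\[
\frac1{P_i(a_i)}=\sum_j\frac{w_j}{w_i}\,e^{-\beta\Delta_{ij}} .
\]
If $i$ and $j$ share a cell, then $\Delta_{ij}=\frac12(b_j-b_i)^\top H(b_j-b_i)$, so $e^{-\beta\Delta_{ij}}=G_{ij}$. Otherwise $\Delta_{ij}\ge\delta'$ for some $\delta'>0$ independent of $n$. This is because the cells are compact and disjoint, and $\widetilde V$ is convex everywhere and strictly convex near each cell. By \eqref{eq:weights},
\[
\frac{\rho}{P_i(a_i)}\le1-\delta+m\rho\,\beta^Ke^{-\beta\delta'} .
\]
Since $m\rho=O(\beta^{K/2})$, the right side is at most $1$ for large $n$.

Finally, all slopes lie within $\eps$ of the compact support of $g$. In passing from $g$ to the empirical distribution of the slopes, mass at least $1-\eps-o(1)$ moves by at most $2\eps$. Also $|c_i+V(b_i)|\le\eps+o(1)$, and $V$ is Lipschitz. Hence $\limsup_nW(\mu_n,\mu)^2=O(\eps)$, and it suffices to take $\eps$ small.
\end{proof}

\subsection{The Exact Price}

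\begin{theorem}\label{thm:frontier}
Assume \eqref{eq:regime}, and suppose the item distributions $\mu_n^0$ of the least squares models converge in $W$ to a distribution $\mu^0$ with finite second moment. Then
\[
\lim_{n\to\infty}\price=\min_{\mu\in\calF_\lambda}W(\mu^0,\mu)^2 .
\]
In particular, the price tends to zero if and only if $\mu^0\in\calF_\lambda$.
\end{theorem}

\begin{proof}
We begin with two observations. Dilating $\R^{K+1}$ by $t>0$ maps $\calF_\lambda$ into $\calF_{t^{K/2}\lambda}$, as one sees by replacing $V(b)$ with $tV(b/t)$. Next, if $\calA$ contains the ball of radius $r$ about $a_0$, then $V_*(b)=a_0^\top b+r\sqrt{1+\|b\|^2}$ belongs to $\calV$ and has a positive definite Hessian. Together these show that every $\calF_\lambda$ has a compactly supported member.

For the upper bound, let $\mu\in\calF_\lambda$ have finite second moment. It is a limit in $W$ of compactly supported distributions, each in $\calF_{\lambda'}$ for some $\lambda'>\lambda$. If $\lambda>0$, dilate $\mu$ slightly and then condition on a large ball. If $\lambda=0$, approximate the law of $b$ by a bounded density with compact support, and replace $V$ with $(1-\eps)V+\eps V_*$. So for every $\zeta>0$, Proposition~\ref{prop:sufficient} provides $\rho$-reachable models with $W(\mu_n,\mu)\le\zeta$ for all large $n$.

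Permuting the pairs $(b_i,c_i)$ among the items preserves $\rho$-reachability. Between two empirical distributions on $m$ points, some optimal coupling is a permutation. Hence $\price\le W(\mu_n^0,\mu_n)^2$, and letting $\zeta\to0$ gives $\limsup\price\le W(\mu^0,\mu)^2$.

For the lower bound, choose $\rho$-reachable models whose excess error tends to $\liminf\price$ along a subsequence. This value is finite, so their item distributions $\mu_n$ have bounded second moments. A further subsequence converges weakly, and its limit $\mu$ lies in $\calF_\lambda$ by Proposition~\ref{prop:necessary}. Lower semicontinuity of $W$ gives
\[
W(\mu^0,\mu)^2\le\liminf W(\mu_n^0,\mu_n)^2\le\liminf\price .
\]
Combined with the upper bound, this also shows that $\mu$ attains the minimum.
\end{proof}

The theorem identifies two obstacles to access. The first is popularity: items with the same slope must have the same intercept in the limit, so there is no room for an independent notion of quality. The second is crowding: only as many items can have similar slopes as the curvature of $V$ allows. The parameters $m$, $\beta$, and $\rho$ matter only through the load. The first obstacle is already severe.

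\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:frontier}, suppose $\mu^0$ has a density on $\R^{K+1}$. Then the limiting price is strictly positive at every load, including $\lambda=0$. Furthermore, any sequence of affine models whose excess error tends to zero has discovery tending to zero.
\end{corollary}

\begin{proof}
The graph of a continuous function is a null set, so $\mu^0\notin\calF_0$. This proves the first claim. Models with vanishing excess error have item distributions converging to $\mu^0$. If their discovery were at least $D>0$ along a subsequence, Lemma~\ref{lem:graph}(b) would give a graph with $\mu^0$-measure at least $D$.
\end{proof}

\begin{example}
Suppose the least squares model is a biased matrix factorization with a gradient update. Then $b_i^0=\alpha Q_\calA q_i$, where $q_i$ is the item factor, the rows of $Q_\calA$ are the factors of the action items, and $\alpha$ is the step size. Up to a common constant, $c_i^0$ is the item bias plus a linear function of $q_i$. Suppose $Q_\calA$ has rank $K$, and the pairs of factor and bias are drawn independently from a density with finite second moment. Then $\mu^0$ has a density, and Corollary~\ref{cor:generic} applies almost surely.
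\end{example}

\subsection{Reachability and Robustness}

Finally, we drop the accuracy requirement and ask only that scores be robust to changes in ratings, in the sense that all slopes lie in a convex body $\calB$.

\begin{theorem}\label{thm:capacity}
Fix $0<\rho<1$. Let $m^\star(\beta)$ be the largest number of items in a $\rho$-reachable affine model with slopes in $\calB$. As $\beta\to\infty$,
\[
m^\star(\beta)=(1+o(1))\,\frac{\theta(\rho)}{\rho}\Big(\frac{\beta}{2\pi}\Big)^{K/2}\sqrt{|\calA|\,|\calB|}\,.
\]
\end{theorem}

\begin{proof}
We use two standard facts \citep{brenier1991,mccann1997}. First, a convex function satisfies $\int_Z\det\nabla^2V\le|\partial V(Z)|$ for Borel sets $Z$. Second, the uniform distribution on one convex body is carried to that on another by the gradient of a convex function, and the Hessian determinant of this function equals the ratio of the volumes almost everywhere on the first body.

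Deleting items only increases reachability. So it suffices to show that no load above $\sqrt{|\calA||\calB|}$ can be achieved along a sequence, and that every smaller positive load can.

Consider $\rho$-reachable models with slopes in $\calB$ and load $\lambda>0$. Add a common constant to the intercepts so that $V_n(0)=0$. The item distributions are then tight by Lemma~\ref{lem:graph}(a). Applying Proposition~\ref{prop:necessary} to a subsequence gives
\[
\lambda=\int_\calB\lambda g\le\int_\calB\sqrt{\det\nabla^2V}\le\Big(|\calB|\int_\calB\det\nabla^2V\Big)^{1/2}\le\sqrt{|\calA|\,|\calB|}.
\]

Conversely, let $\lambda<\sqrt{|\calA||\calB|}$. Choose a convex body $\calB'$ in the interior of $\calB$ with $\lambda'=\sqrt{|\calA||\calB'|}>\lambda$. Let $\nabla V$ carry the uniform distribution on $\calB'$ to that on $\calA$. Extend $V$ to $\R^K$ as the supremum of its tangent planes over the interior of $\calB'$, so that $V\in\calV$. For $b$ uniform on $\calB'$, the law of $(b,-V(b))$ lies in $\calF_{\lambda'}$. Proposition~\ref{prop:sufficient} with small $\zeta$ now gives the required models.
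\end{proof}

\begin{example}
Let $\calA=[-1,1]^K$, and require that changing one rating changes the log-odds between any two items by at most $\kappa$. This says that the vectors $\beta b_i$ lie in a cube of side $\kappa/2$. As $\kappa\to\infty$, the largest $\rho$-reachable catalog has $(1+o(1))\,\theta(\rho)\rho^{-1}(\kappa/2\pi)^{K/2}$ items.
\end{example}

\section{Discussion}

We have shown that in affine recommenders with bounded ratings, access to all content has a cost in accuracy. We determined its worst-case order for catalogs of any size, and its exact value for large catalogs. The results also say how to keep it small. Adding latent dimensions does not lower the price, and removing randomness lowers only one of its two terms. Letting users control more ratings lowers both, and Proposition~\ref{prop:upper} does so without retraining.

The scope of these conclusions is limited in several ways. The lower bounds concern squared error and affine updates. Some restriction on the updates is necessary: if $\nu$ has no atoms, arbitrary scoring functions can be redefined at $m$ actions at no cost. Proposition~\ref{prop:lower} holds equally for discrete ratings, since they form a subset of the cube, but our constructions use an interval of ratings and are computed separately for each user. We have not optimized the constants in Theorem~\ref{thm:rate}, and Theorem~\ref{thm:frontier} holds $K$ fixed.

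Two directions seem worth pursuing. One is to compute the projection in Theorem~\ref{thm:frontier} efficiently, so that an audit could report the cost of repairing a model along with its reachability. The other is to find the price when a single set of item parameters must serve all users and all action sets.

\end{document}
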